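# Accelerating Mirollo–Strogatz oscillators: from a random sample of the asynchronous state to macroscopic synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical, globally coupled oscillators with the logarithmic Mirollo–Strogatz rise function on its accelerating branch, additive pulses $\alpha/N$ with $0<\alpha<1$, and absorption. The initial states are drawn independently from the asynchronous density, a stable equilibrium of the continuum equation. It is proved that, for every fixed curvature and coupling, synchronized groups of size proportional to $N$ nevertheless appear. They do so after $(1+o(1))\ln N/\ln\lambda$ cycles, with $\lambda$ explicit. With probability at least $1-\varepsilon$ they contain all but a fraction $\varepsilon$ of the population. The probability of complete synchronization stays bounded away from zero as $N\to\infty$.

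---

The behavior of oscillators that exchange excitatory pulses is usually read from the curvature of their rise function. If the rise slows down towards the threshold, almost every initial condition synchronizes [1]. If it accelerates, the oscillators repel each other. The state in which they fire one by one is then linearly stable for every $N$ [2], and for suitable initial data the continuum equation relaxes to a stationary asynchronous density [3,4].

Bottani [5] stressed a second mechanism, noticed by Christensen for a linear rise. When pulses add up, large groups absorb the smaller ones that follow them. He argued that this positive feedback overcomes a weak acceleration, which he calls concavity, and that groups cannot grow under a strong one. His sufficient condition allows a curvature of order $1/N$. In later simulations of power-law rise functions with uniform initial phases, he found a synchronization probability independent of $N$ at small fixed curvature, and easier synchronization again at very large curvature [6]. The growth of groups has since been studied with rate equations [7]. For another accelerating rise function, O'Keeffe has computed the synchronization probability for $N\le5$ [8]. I know of no earlier proof that macroscopic groups form out of a stable asynchronous state at fixed curvature as $N\to\infty$.

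This letter gives such a proof for the logarithmic family of Ref. [1], started from an independent sample of the asynchronous density. In this setting no curvature is strong enough to stop the feedback. The difficulty is that neighboring groups of similar sizes never merge, so that growth could freeze at any intermediate scale. We exclude this by showing that the dynamics has a finite range of dependence at each scale, uniformly in time, and then applying a Ramsey-type theorem of Alon and Feldheim [9].

*The model and the result.* The state of a free oscillator at phase $\phi\in[0,1]$ is

$$E(\phi)=-\frac1\beta\ln\big(1-(1-e^{-\beta})\phi\big),\qquad \beta>0. \tag{1}$$

An oscillator with $E\ge1$ fires. It is reset to $0$ and adds $\alpha/N$ to the other states, where $0<\alpha<1$. Avalanches of firings are instantaneous, and an oscillator that has fired stays at $0$ until its avalanche ends. This is the absorption rule of Ref. [5]. The members of an avalanche form a group that never splits.

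Put

$$a=\alpha\beta,\quad q=e^{-a},\quad c=\frac{q-e^{-\beta}}{1-q},\quad \lambda=1+\frac{e^{-\beta}}c=\frac{1-e^{-\beta}}{1-e^{-(1-\alpha)\beta}}. \tag{2}$$

In the continuum description, states move at speed $(1-e^{-\beta})e^{\beta E}/\beta+\alpha J$, where $J$ is the firing rate. The probability density with constant flux $J$ is

$$\rho(E)=\frac1{\alpha(1+ce^{\beta E})},\qquad 0\le E\le1. \tag{3}$$

The phase response of (1) is affine and decreasing, so this is a case of exponential relaxation in Theorem 1.3 of Ref. [4]. Notice that $\lambda=1/(1-\alpha\rho(1))$. It is the factor by which a small avalanche is amplified in the background $\rho$.

Label the oscillators $0,\dots,N-1$ by decreasing initial state. They always fire in this cyclic order. Number the firings $0,1,2,\dots$, and call the firings $kN,\dots,kN+N-1$ cycle $k$. Let $M_k(j)$ be the size of the avalanche in which oscillator $j$ fires in cycle $k$. It is nondecreasing in $k$.

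**Theorem.** *Fix $\beta>0$ and $\alpha,\varepsilon\in(0,1)$. Let the initial states be independent with density (3), and put $T_\pm=\lfloor(1\pm\varepsilon)\log_\lambda N\rfloor$. There is $\delta=\delta(\alpha,\beta,\varepsilon)>0$ such that:*

*(i) for all large $N$, with probability at least $1-\varepsilon$, at least $(1-\varepsilon)N$ oscillators have $M_{T_+}(j)\ge\delta N$;*

*(ii) for all large $N$, with probability at least $\delta$, the population is completely synchronized by cycle $T_+$;*

*(iii) with probability tending to one, $M_{T_-}(j)\le N^{1-\varepsilon/2}$ for all $j$.*

All constants below may depend on $\alpha,\beta,\varepsilon$, but not on $N$.

*An exact map.* Let $y=e^{-\beta E}$, $y_*=e^{-\beta}$ and $\kappa=e^{-a/N}$. The variable $y$ decreases at constant speed $1-y_*$ from $1$ to $y_*$, and each pulse multiplies it by $\kappa$. Let $\nu$ count the pulses emitted so far, and define a clock by $\tau(0)=0$ and $d\tau=(1-y_*)\kappa^{-\nu}dt$. Then $\kappa^{-\nu}y+\tau$ is constant between two resets of an oscillator.

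Let $Y(n)$ be this constant for the oscillator about to emit firing $n$. When $\nu=n$, that oscillator is at or beyond the threshold exactly if

$$\tau\ge P(n):=Y(n)-y_*\kappa^{-n}.$$

Thus firing $n$ occurs at $\tau_n=\max_{l\le n}P(l)$, and it starts an avalanche exactly if $P(n)$ is a strict record. If $n'$ is the first firing of the next avalanche, absorption gives $Y(n+N)=\kappa^{-n'}+\tau_n$. We always have $n'\le n+N$.

Introduce the coordinate $\sigma(j)=(N/a)e^{aj/N}$. It satisfies

$$j-i\le\sigma(j)-\sigma(i)\le(j-i)/q\qquad(0\le i\le j\le N). \tag{4}$$

The lower bound holds for all $j\ge i\ge0$. The upper bound holds up to $2N$ with $q^2$ in place of $q$.

For every *site* $j\ge0$ put

$$\hat x_k(j)=q^k\frac N{ac}\big(P(kN+j)+c\big),\qquad \hat X_k(j)=q^k\frac N{ac}\big(\tau_{kN+j}+c\big).$$

Call $j$ a *leader* of cycle $k$ if firing $kN+j$ starts an avalanche. Let $\hat f_k(j)$ be the first leader after $j$. With $B=q/c=\lambda-q$, the reset rule becomes

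$$\hat x_{k+1}(j)=q\hat X_k(j)+B\sigma(\hat f_k(j))-(\lambda-1)\sigma(j). \tag{5}$$

From now on, time means the cycle number. We compare (5) with a *one-sided system*, in which each site ignores the sites on its left. Given a sequence $x_0(j)=\sigma(j)+S(j)$, define

$$\begin{aligned}f_k(j)&=\min\{i>j:x_k(i)>x_k(j)\},\\ x_{k+1}(j)&=qx_k(j)+B\sigma(f_k(j))-(\lambda-1)\sigma(j).\end{aligned} \tag{6}$$

We only consider sequences for which all $f_k(j)$ are finite. Write $m_k(j)=f_k(j)-j$ and $\mu_k(j)=\sigma(f_k(j))-\sigma(j)$. Then

$$x_k(j)=\sigma(j)+q^kS(j)+u_k(j),\qquad u_{k+1}=qu_k+B\mu_k,\quad u_0=0. \tag{7}$$

Put $g=B/(1-q)$, so that $g>1$.

**Lemma 1.** *(a) If $j<i<f_k(j)$, then $f_k(i)\le f_k(j)$. Both $f_k(j)$ and $u_k(j)$ are nondecreasing in $k$, and $u_{k+1}(j)\le g\mu_k(j)$.*

*(b) If $x_0=\hat x_0$, then $x_k\le\hat x_k$ and $f_k\le\hat f_k$, with equality at the leaders of cycle $k$. In particular, the sites of $[j,f_k(j))$ belong to one avalanche.*

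*Proof.* (a) We have $x_k(i)\le x_k(j)<x_k(f_k(j))$, which gives the first claim. Then (6) gives $x_{k+1}(i)<x_{k+1}(j)$, so $f_k(j)$ is nondecreasing. The rest follows from $u_k=B\sum_{l<k}q^{k-1-l}\mu_l$.

(b) Assume the statement on $x_k$. At the leader $i=\hat f_k(j)$ we have $x_k(i)=\hat x_k(i)>\hat x_k(j)\ge x_k(j)$, so $f_k(j)\le i$. If $j$ is a leader, every site between $j$ and $i$ has $x_k\le\hat x_k(j)=x_k(j)$, so $f_k(j)=i$. Comparing (5) and (6) gives $x_{k+1}\le\hat x_{k+1}$, with equality at the leaders of cycle $k$. These include the leaders of cycle $k+1$, since groups never split. ∎

*The initial spacings.* Let $y_j$ be the initial value of $y$ for oscillator $j$. By (3), the numbers $U_j=a^{-1}\ln[(c+y_j)/(c+y_*)]$ are the order statistics of $N$ independent uniform variables. For $x_0=\hat x_0$ we get

$$S(j)=\lambda\big(\sigma(NU_j)-\sigma(j)\big),\qquad 0\le j<N. \tag{8}$$

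For any sequence $S$, define spacings $\xi_1,\xi_2,\dots$ by

$$S(j)-S(j-1)=\lambda\big(\sigma(j)-\sigma(j-1)\big)(\xi_j-1).$$

The quantities $f_k$ and $u_k$ depend only on the spacings. A translation multiplies $\sigma$ by a constant, and (6) is homogeneous. Therefore translating the spacings translates the sizes $m_k$.

Let $\mathbb P$ be the law of the spacings in the oscillator system. Let $\mathbb Q$ be the law under which they are independent exponentials of mean one. Under $\mathbb Q$ all $f_k(j)$ are finite almost surely, because $S(j)\ge S(0)$ whenever $\xi_j\ge1/(1-\kappa)$.

**Lemma 2.** *For $\eta,\varepsilon_1>0$ there is $\varepsilon_2>0$ such that the following holds for large $N$. If an event depending on $(\xi_j)_{j\le(1-\eta)N}$ has probability at least $\varepsilon_1$ under one of $\mathbb P,\mathbb Q$, then it has probability at least $\varepsilon_2$ under the other.*

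*Proof.* Let $n=\lfloor(1-\eta)N\rfloor$, $U_{-1}=0$ and $\zeta_j=\sigma(NU_j)/\sigma(j)-1$. Then

$$\xi_j=1+\frac{\zeta_j-\kappa\zeta_{j-1}}{1-\kappa}.$$

Use this also to define $\xi_0$. Under $\mathbb Q$, take $\xi_0$ exponential and define $\zeta_j,U_j$ by the same relations. The variable $Z=\sqrt N\max_{j\le n}|\zeta_j|$ is tight under $\mathbb P$ by the Dvoretzky–Kiefer–Wolfowitz inequality, and under $\mathbb Q$ by Kolmogorov's inequality.

Under $\mathbb P$ the density of $(U_0,\dots,U_n)$ is proportional to $(1-U_n)^{N-n-1}$. The Jacobian matrix of $U\mapsto\xi$ is triangular, with diagonal proportional to $1+\zeta_j$. Up to a constant, the log likelihood ratio of $(\xi_0,\dots,\xi_n)$ is therefore

$$(N-n-1)\ln(1-U_n)-\sum_{j=0}^n\ln(1+\zeta_j)+\sum_{j=0}^n\xi_j.$$

We have $U_n=n/N+a^{-1}\ln(1+\zeta_n)$ and $\kappa/(1-\kappa)=N/a+O(1)$. On $\{Z\le z\}$, for large $N$, the three terms equal

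$$-N\zeta_n/a,\qquad-\sum\zeta_j,\qquad\sum\zeta_j+N\zeta_n/a,$$

up to deterministic terms and errors $O(1+z^2)$. These expressions cancel. The deterministic remainder is bounded, since for some $z$ both laws give $\{Z\le z\}$ probability at least $1/2$. So the likelihood ratio is bounded above and below on each $\{Z\le z\}$, and tightness gives the lemma. ∎

*Finite range of dependence.* The motion of a site depends on the site that stops it, which depends on the next one, and so on. The following lemma cuts this chain for all times at once.

**Lemma 3.** *Let two sequences have the same $\xi_1,\dots,\xi_n$, and let $\max S-\min S\le D$ on $[0,n]$. Suppose that $j<n$ and that $\sigma(j)+u_k(j)<\sigma(n)-D$ for one of them. Then both give the same $f_l(j)$ and $u_{l+1}(j)$ for all $l\le k$.*

*Proof.* Add constants so that $\max_{[0,n]}S=0$ in both systems. By (7), $x_l(i)$ is then nondecreasing in $l$ for $i\le n$, and $x_l(n)\ge X:=\sigma(n)-D$.

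We show by induction on $l$ that $\min(x_l(i),X)$ is the same in both systems for all $i\le n$. If $x_l(i)\ge X$, this remains true at time $l+1$. If $x_l(i)<X$, then $f_l(i)\le n$, and the truncated values decide all the comparisons that define $f_l(i)$. Hence $f_l(i)$ and $x_{l+1}(i)$ agree. The hypothesis puts $j$ in this second case for every $l\le k$. ∎

We now fix some constants:

$$H=\frac gq,\qquad c_*=\frac1{q(1-q)}+\frac{2g-1}B,\qquad \gamma=\min\Big(1,\frac{g-1}{3c_*}\Big),$$

$$\theta=\frac{\gamma q}\lambda,\qquad W=\lceil2H\rceil+5,\qquad K_1=\frac{B(2H+1)}{\lambda-1}.$$

Fix also an integer $K\ge(K_1+2)/\gamma$. Note that $\gamma<g-1$, $K_1\ge2H+1$ and $\gamma K\ge1/q$. A *scale* is a positive power of $K$.

Let $\omega(l,n)$ be the maximum of $|\sum(\xi_i-1)|$ over the subintervals of $(l,n]$. It is subadditive when intervals are joined. Summation by parts, for $n\le N$, and Kolmogorov's inequality give

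$$\max_{[l,n]}S-\min_{[l,n]}S\le\frac\lambda q\,\omega(l,n),\qquad \mathbb Q\big(\omega(l,n)>x\big)\le\frac{4(n-l)}{x^2}. \tag{9}$$

Let $Wh\le N$. At time $t$, give the block $[z,z+h)$ one of three colors. It is

- *noisy* if $\omega(z,z+Wh)>\theta h$;
- *active* if it is not noisy and contains a site $j$ with $m_t(j)\ge2h$;
- *quiet* otherwise.

By (9), a block is noisy with $\mathbb Q$-probability $O(1/h)$.

**The color is a function of $\xi_{z+1},\dots,\xi_{z+Wh}$ only.** To see this, translate to $z=0$ and suppose that the block is active. Let $j<h$ have $m_t(j)\ge2h$, and let $k$ be the first time with $m_k(j)\ge2h$. Lemma 1(a) and (4) give

$$u_k(j)\le2Hh. \tag{10}$$

Lemma 3 applies with $n=Wh$ and $D=\gamma h$. So the block is active whatever the later spacings are.

Let $p(t,h)$ be the $\mathbb Q$-probability that a block of length $h$ is active at time $t$. It is nondecreasing in $t$.

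We shall use Theorem 2 of Alon and Feldheim [9]. It states that for all integers $W,L,r$ there is $\pi>0$ with the following property. If $V_1,V_2,\dots$ are independent and identically distributed, and $\Phi$ is any measurable function with $r$ values, then the variables $\Phi(V_i,\dots,V_{i+W-1})$, $1\le i\le L$, are all equal with probability at least $\pi$. The $V_i$ may be vectors, since a vector can be coded by one real number. Taking for $V_i$ the spacings of successive blocks, we get

$$\mathbb Q(L\text{ consecutive blocks have the same color})\ge\pi_L>0, \tag{11}$$

where $\pi_L$ does not depend on $t$, $h$ or $N$.

*Seeds.* A *$(t,h)$-seed* with cut $n\le Wh$ is an event that depends only on $\xi_1,\dots,\xi_n$ and on which, whatever the later spacings are,

$$\omega(0,n)\le h\qquad\text{and}\qquad\sigma(j)+u_t(j)\ge\sigma(n)+\gamma h\ \text{ for some }j<n.$$

For example, let $0\le\xi_1,\dots,\xi_h\le(\lambda-1)/\lambda$. Then $x_0$ is nonincreasing on $[0,h]$, so $u_t(0)\ge g(1-q^t)(\sigma(h)-\sigma(0))$. For large $t$ this event is a seed with cut $h$. Its probability is positive and independent of $N$, but exponentially small in $h$. Active blocks provide more probable seeds.

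**Lemma 4.** *If $h$ is a scale and $Wh\le N$, there is a $(t+1,h)$-seed of $\mathbb Q$-probability at least $p(t,h)/(WK)$.*

*Proof.* Suppose that $[0,h)$ is active, and take $j,k$ as in (10). Omit the argument $j$ and put

$$d_k=u_{k+1}-u_k=(1-q)(g\mu_k-u_k).$$

We first show that $d_k\ge3\gamma h$. If $k\ge1$, let $i=f_{k-1}(j)$. Then $i<3h$ and $i<f_k(j)$. From $x_{k-1}(i)>x_{k-1}(j)$ and Lemma 1(a),

$$u_{k-1}-\mu_{k-1}\le u_{k-1}(i)+\gamma h\le g(\mu_k-\mu_{k-1})+\gamma h.$$

Since $d_k=qd_{k-1}+B(\mu_k-\mu_{k-1})$, with both terms nonnegative, it follows that

$$(g-1)\mu_k\le\frac{d_{k-1}}{1-q}+(2g-1)(\mu_k-\mu_{k-1})+\gamma h\le c_*d_k+\gamma h.$$

The bound $(g-1)\mu_k\le c_*d_k+\gamma h$ also holds for $k=0$, where $d_0=B\mu_0$. As $\mu_k\ge2h$, we obtain $d_k\ge(g-1)h/c_*\ge3\gamma h$.

Let $n$ be the least positive multiple of $h/K$ with $\sigma(n)>\sigma(j)+u_k+\gamma h$. By (4) and (10), $j<n\le Wh$ and $\sigma(n)\le\sigma(j)+u_k+2\gamma h$. Therefore

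$$\sigma(j)+u_k(j)<\sigma(n)-\gamma h,\qquad\sigma(j)+u_{k+1}(j)\ge\sigma(n)+\gamma h. \tag{12}$$

For fixed $n$, let $G_n$ be the event that $\omega(0,n)\le\theta h$ and that (12) holds for some $j<n$ and $k\le t$. By Lemma 3 it depends only on $\xi_1,\dots,\xi_n$, so it is a $(t+1,h)$-seed. At most $WK$ such events cover the event that the block is active. ∎

*Growth of a seed.* The bound (11) does not say which color occurs. Both the active and the quiet color lead to a large group.

**Lemma 5.** *Let $G$ be a $(t,h)$-seed with cut $n$, and put $b=h/K$. Let $L$ satisfy $n+(L+W)b\le N$ and $q^t\lambda(K+L)\le q$. Put*

$$R(L)=\Big\lfloor\log_\lambda\frac{WK+L}q\Big\rfloor+1,\qquad t'=t+R(L).$$

*Suppose that $G$ occurs and that the $L$ consecutive blocks of length $b$ starting at $n$ are all active, or all quiet, at time $t'$. Then $f_{t'}(j)\ge n+Lb$ for some $j<n+b$.*

*Proof.* If the blocks are active, each contains a site $j$ whose interval $[j,f_{t'}(j))$ covers the whole next block. By Lemma 1(a) these intervals are nested, and the first one reaches beyond $n+Lb$.

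Suppose that the blocks are quiet. Then $u_k(i)\le2Hb$ for $n\le i<n+Lb$ and $k\le t'$. Also $\omega(0,n+Lb)\le(K+L)b$. By (9), for $k\ge t$ the term $q^kS$ varies by at most $b$ on $[0,n+Lb]$.

Let $j$ maximize $x_t$ on $[0,n)$. Then $f_t(j)\ge n$. Comparison with the site provided by the seed gives $u_t(j)\ge\gamma h-b\ge(K_1+1)b$.

Assume that $f_{t'}(j)<n+Lb$. For $t\le k\le t'$ the site $f_k(j)$ then lies in a quiet block. The inequality $x_k(f_k(j))>x_k(j)$ gives

$$\mu_k(j)\ge u_k(j)-(2H+1)b. \tag{13}$$

With (7), this yields $u_{k+1}(j)-K_1b\ge\lambda(u_k(j)-K_1b)$. Hence $u_{t'}(j)\ge(K_1+\lambda^{R(L)})b$. On the other hand, (13) and (4) give $u_{t'}(j)\le K_1b+(WK+L)b/q$. This contradicts the definition of $R(L)$. ∎

*From one scale to the next.* A seed can always be made to grow, at the cost of a constant factor in probability. If smaller active blocks are rare, the probability increases instead.

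**Lemma 6.** *Let $\Lambda$ be a sufficiently large power of $K$. Put $L=3K\Lambda$, $R_\Lambda=R(L)$ and $\delta_\Lambda=1/(8L)$. Let $t$ and the scale $h$ exceed a threshold depending on $\Lambda$, and let $W\Lambda h\le N$. If there is a $(t,h)$-seed of probability $s$, then*

*(a) $p(t+R_\Lambda,\Lambda h)\ge\pi_Ls-O(1/h)$;*

*(b) if $p(t+R_\Lambda,h/K)<\delta_\Lambda$, then $p(t+R_\Lambda,\Lambda h)\ge\min(2WKs,\delta_\Lambda)$.*

*Proof.* Let $n$ be the cut and $b=h/K$.

(a) The colors of the $L$ blocks after the cut are independent of the seed. By (11), they are all active or all quiet with probability at least $\pi_L-O(1/h)$. Lemma 5 then gives a site $j<(W+1)h\le\Lambda h$ of size at least $(L-1)b\ge2\Lambda h$. Thus $[0,\Lambda h)$ is active unless it is noisy.

(b) Shrink the seed to a subevent of probability $s'=\min(s,1/(8\Lambda))$. Let $I=\lfloor\Lambda/(W+1)\rfloor$. For $0\le i<I$, let $G^i$ be the translate of the seed by $z_i=i(W+1)h$. Let $\Omega_i$ be the event that

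1. none of $G^0,\dots,G^{i-1}$ occurs, and $\omega(0,z_i)\le\theta\Lambda h/3$;
2. $G^i$ occurs;
3. the $L$ blocks of length $b$ starting at $z_i+n$ are quiet at time $t+R_\Lambda$, and $\omega(z_i+n,W\Lambda h)\le\theta\Lambda h/3$.

The three conditions involve disjoint sets of spacings. By a union bound and (9), the first and the third each have probability at least $3/4$ for large $h$. So $\mathbb Q(\Omega_i)\ge s'/2$, and the events $\Omega_i$ are disjoint.

On $\Omega_i$ the block $[0,\Lambda h)$ is not noisy, provided $\Lambda\ge3/\theta$. Apply Lemma 5 to the translated spacings. It gives a site $j<z_i+n+b\le\Lambda h$ of size at least $2\Lambda h$. Therefore $p(t+R_\Lambda,\Lambda h)\ge Is'/2$. For large $\Lambda$ we have $I\ge4WK$ and $I/(16\Lambda)\ge\delta_\Lambda$, which proves (b). ∎

**Proposition 7.** *Let $T=\lfloor(1+\varepsilon/2)\log_\lambda N\rfloor$. There are $\delta_0>0$ and $A<\infty$ such that, for large $N$ and every $x\in[A,N/A]$, some scale $h\in[x/A,x]$ has $p(T,h)\ge\delta_0$.*

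*Proof.* Since $R_\Lambda=\log_\lambda\Lambda+O(1)$, we can choose first $\Lambda$ and then $\Lambda'\ge\max(\Lambda,K^2)$ such that

$$R_\Lambda+1\le(1+\tfrac\varepsilon3)\log_\lambda\Lambda,\qquad R_{\Lambda'}+R_\Lambda+2\le(1+\tfrac\varepsilon3)\log_\lambda(\Lambda'/K). \tag{14}$$

Put $\delta_0=\delta_\Lambda$, and call a pair $(t,h)$ *good* if $p(t,h)\ge\delta_0$.

Take a $(t,h)$-seed of probability $s>0$, with $t$ and $h$ large. By Lemmas 6(b) and 4 there are two possibilities. Either one of $(t+R_\Lambda,h/K)$ and $(t+R_\Lambda,\Lambda h)$ is good, or there is a $(t+R_\Lambda+1,\Lambda h)$-seed of probability at least $2s$. A probability cannot double indefinitely. Hence, if $N/h$ exceeds a constant depending on $s$:

(∗) For some $0\le i\le\log_2(1/s)$, one of the scales $\Lambda^ih/K$ and $\Lambda^{i+1}h$ is good at time $t+i(R_\Lambda+1)+R_\Lambda$.

Apply (∗) to the explicit seed given before Lemma 4. We obtain a good pair $(t_1,h_1)$ that is bounded independently of $N$ and exceeds any thresholds prescribed in advance.

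Now let $(t,h)$ be any sufficiently large good pair. Apply Lemma 4, then Lemma 6(a) with $\Lambda'$, then Lemma 4 again. This gives a $(t+R_{\Lambda'}+2,\Lambda'h)$-seed whose probability is bounded below by a positive constant. By (∗) and (14) there is a good pair $(t'',h'')$ with

$$2\le h''/h\le A_1,\qquad 0\le t''-t\le(1+\tfrac\varepsilon3)\log_\lambda(h''/h).$$

Here $A_1$ is a constant, and the step is valid as long as $N/h$ exceeds another constant.

Iterate from $(t_1,h_1)$. The scales increase with bounded ratios until they are of order $N$. All times are at most $t_1+(1+\varepsilon/3)\log_\lambda N$, which is at most $T$ for large $N$. Since $p$ is nondecreasing in time, the proposition follows. ∎

*Macroscopic groups.* We prove (i). Put $\eta=\varepsilon/4$, and let $r$ and $Q$ be large constants. Proposition 7 gives scales $h_1<\dots<h_r$ with

$$p(T,h_l)\ge\delta_0,\qquad h_{l+1}\ge Qh_l,\qquad Wh_r\le\eta N,\qquad h_1\ge\delta N,$$

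where $\delta>0$ depends on $r$ and $Q$.

At each scale $h$, divide the sites into the blocks $[ih,(i+1)h)$. These divisions are nested. Say that a site $j\ge h_r$ is *covered at level $l$* if, for one of the scales $h_1,\dots,h_l$, the block just before the one containing $j$ is active at time $T$. By Lemma 1(b), a covered oscillator has $M_T(j)\ge2h_1$.

Let $v_l$ be the $\mathbb Q$-expected fraction of sites not covered at level $l$, in a block of length $h_l$ lying beyond $h_r$. The corresponding random fraction in a block of length $h_{l+1}$ has the same mean. Its variance is at most $5W/Q$, because the status of $j$ depends only on the spacings within distance $Wh_l$ of $j$. The whole of this block is covered at level $l+1$ when the preceding block is active. The Cauchy–Schwarz inequality gives

$$v_{l+1}\le(1-\delta_0)v_l+\sqrt{5W/Q},$$

and so $v_r\le(1-\delta_0)^r+\sqrt{5W/Q}/\delta_0$.

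Consider the event that more than $\eta N$ sites of $[h_r,(1-2\eta)N]$ are not covered at level $r$. It depends only on the spacings up to $(1-\eta)N$. Its $\mathbb Q$-probability is at most $v_r/\eta$, which is arbitrarily small for large $r$ and $Q$. By Lemma 2 we can make its $\mathbb P$-probability smaller than $\varepsilon$. Outside this event, at most $4\eta N=\varepsilon N$ oscillators have $M_T(j)<\delta N$. This proves (i).

*Complete synchronization.* We prove (ii). Choose now $\eta>0$ so small that

$$(g-1)(1-3\eta)>3g\eta/q^2. \tag{15}$$

By Proposition 7 and Lemma 4 there is a $(T+1,h)$-seed of probability at least $\delta_0/(WK)$, with $h$ of order $N$ and $(2W+2)h\le\eta N$. Put $b=h/K$, $L=\lceil(1-2\eta)N/b\rceil$ and $t'=T+1+R(L)$. The number $L$ is bounded independently of $N$.

Consider the event that the seed occurs and that the $L$ blocks of length $b$ after its cut are all quiet or all active at time $t'$. By (11) its $\mathbb Q$-probability is bounded below. It depends only on the spacings up to $(1-\eta)N$, so by Lemma 2 its $\mathbb P$-probability is bounded below too. On this event, Lemma 5 gives a site $j<N$ with $m_{t'}(j)\ge(1-3\eta)N$.

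It remains to absorb the other oscillators. Write $f=f_{t'}(j)$. Let $k\ge t'$ and $i=\hat f_k(j)$, so that $f\le i\le j+N$. If $i=j+N$, there is an avalanche of size $N$. The same is true if $\hat f_k(i)>j+N$, because the sites of $[j+N,i+N)$ fire together. In the remaining case Lemma 1 gives

$$\sigma(i)+u_k(i)\le\sigma(f)+g\big(\sigma(j+N)-\sigma(f)\big)\le\sigma(f)+3g\eta N/q^2.$$

It also gives $x_k(j)<x_k(i)$ and $u_k(j)\ge g(1-q^{k-t'})\mu_{t'}(j)$. By (5) and (8), $S=O(N)$ on $[0,2N)$. Consequently

$$\big(g(1-q^{k-t'})-1\big)\mu_{t'}(j)\le3g\eta N/q^2+O(q^kN).$$

This contradicts (15) once $k-t'$ exceeds a constant. Synchronization is therefore complete by cycle $T+O(1)\le T_+$. Decreasing $\delta$ if necessary, we obtain (ii).

*No earlier synchronization.* We prove (iii), working directly under $\mathbb P$. Fix $\eta'>0$. Chernoff's bound shows that, with probability tending to one,

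$$N(U_i-U_j)\ge(1-\eta')(i-j)-O(\ln N)\qquad\text{for all }j\le i<N.$$

With probability tending to one we also have $\max_j|U_j-j/N|=o(1)$ and $|S(0)|+|S(N-1)|=O(\ln N)$. By (8), for any fixed $\eta>0$ we may therefore assume that

$$S(j)-S(i)\le\eta(i-j)+O(\ln N) \tag{16}$$

for $j\le i<N$. For $i\ge N$, we have $\hat x_0(i)=\hat x_1(i-N)/q\ge x_1(i-N)/q$, and hence $S(i)\ge S(i-N)$. Passing through the sites $N-1$ and $0$ extends (16) to all $j<N$ and $j\le i<j+N$.

Take $j<N$ and $i=f_k(j)-1$. From $x_k(i)\le x_k(j)$, (7) and (16),

$$(1-\eta)\mu_k(j)\le u_k(j)+O(\ln N).$$

Thus $u_{k+1}\le\lambda_\eta u_k+O(\ln N)$, where $\lambda_\eta=q+B/(1-\eta)$. It follows that $m_k(j)=O(\lambda_\eta^k\ln N)$, uniformly in $k$ and $j<N$.

Since $\lambda_\eta\to\lambda$ as $\eta\to0$, we can choose $\eta$ so that this bound is below $N^{1-\varepsilon/2}$ for $k\le T_-$ and large $N$. By Lemma 1(b), it bounds every avalanche that starts in a cycle $k\le T_-$. This proves (iii) and completes the proof of the theorem. ∎

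To conclude, for the rise functions (1) with additive pulses and absorption, an independent sample of the asynchronous state develops macroscopic groups after about $\log_\lambda N$ cycles. The continuum equation started from the same density remains stationary forever, so it ceases to describe the population on this time scale. The proof uses the exact map (5) and the translation symmetry provided by the density (3). It does not cover other rise functions or other initial densities. The constant $\delta$ comes from Ramsey theory and is far too small to compare with simulations. Whether the probability of complete synchronization converges, and whether it stays below one, are left open.

**References**

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] C. Kirst and M. Timme, *Partial reset in pulse-coupled oscillators*, arXiv:0812.1786, Corollary 7 and Theorem 8.

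[3] A. Mauroy and R. Sepulchre, IEEE Trans. Automat. Control **58**, 1154 (2013).

[4] J. A. Carrillo, X. Dou, P. Roux and Z. Zhou, *Classical solutions of a mean field system for pulse-coupled oscillators: long time asymptotics versus blowup*, arXiv:2404.13703.

[5] S. Bottani, Phys. Rev. Lett. **74**, 4189 (1995); arXiv:cond-mat/9503079.

[6] S. Bottani, Phys. Rev. E **54**, 2334 (1996); arXiv:cond-mat/9607056.

[7] K. P. O'Keeffe, P. L. Krapivsky and S. H. Strogatz, Phys. Rev. Lett. **115**, 064101 (2015); K. P. O'Keeffe, Phys. Rev. E **93**, 032203 (2016).

[8] K. P. O'Keeffe, *Arithmetic of the sync basin for pulse-coupled oscillators*, arXiv:2609.01668.

[9] N. Alon and O. N. Feldheim, *A note on general sliding window processes*, arXiv:1402.1975.
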